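# Inner Convex Approximation of Equality Constraints: The Optimal Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NOVA algorithm of Scutari, Facchinei, Lampariello, and Song accepts an equality constraint $h(x)=0$ only after it is relaxed to $|h(x)|\le\delta$. We ask how many iterations this relaxation costs when the convex majorants are chosen as well as possible. The usual majorants, whose gradients are Lipschitz, need order $\delta^{-1/2}$ iterations. We construct majorants that need only order $\delta^{-1/(k+1)}$ whenever the lines having contact of order $k$ with $\{h=0\}$ span its tangent spaces. If no line has higher contact, no majorants do better. We also determine the leading constant, which is a Finsler distance. For one constraint in $\mathbb R^n$, indefinite curvature already gives $\delta^{-1/3}$, and the optimal count is of order $\delta^{-1/n}$ on an open set of problems. For sufficiently indefinite quadratic constraints the dependence on $\delta$ disappears.

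## I. Introduction

Minimizing a smooth function $U$ under nonlinear equalities $h(x)=0$ lies outside the scope of the iNner cOnVex Approximation (NOVA) framework of [1]. Written as pairs of inequalities, the equalities violate the Mangasarian–Fromovitz condition at every feasible point. The immediate remedy is to fix a tolerance $\delta>0$ and solve

$$
\min_x\ U(x)\quad\text{s.t.}\quad x\in\mathcal X_\delta\triangleq\{x\in\mathcal K:\ -\delta\le h_j(x)\le\delta,\ j=1,\dots,m\}. \tag{$\mathcal P_\delta$}
$$

NOVA then applies, and all its iterates meet the tolerance. However, it must move through convex subsets of a thin curved set, and it slows down as $\delta\to0$.

A distinctive feature of [1] is how little it requires of the majorants of the constraints. They must be convex, tangent, continuously differentiable and, for a distributed implementation, block separable. This raises the question studied here: *over all such majorants, how few iterations can NOVA take on $\mathcal P_\delta$?*

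Existing work includes: 1) convergence theory for inner approximations [1]–[5]; 2) complexity bounds for quadratic majorants [6], whose constants depend on a bound on the multipliers; 3) relaxations and penalties that restore regularity or allow infeasible iterates [7], [8]; and 4) the design of tight quadratic majorants [9]. To our knowledge, none of these optimizes the dependence on $\delta$ over the majorants. Our findings are as follows.

i) Under a mild curvature condition, majorants with uniformly Lipschitz gradients need $\Omega(\delta^{-1/2})$ iterations. This covers the moving balls method [4], the method of [6], and Examples #1–#4 of [1] with smooth data.

ii) The assumptions of [1] allow faster majorants. We give explicit ones that attain $O(\delta^{-1/(k+1)})$, where $k$ is an order of contact between lines and the constraint manifold, and we prove a matching lower bound.

iii) In the centralized case, we find an asymptotically exact formula for the least number of steps between two points.

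iv) The bounds in i) and ii) also hold for block separable majorants. Slack variables can remove the cost of separability, but cannot beat the centralized exponent.

Sec. II introduces the assumptions and the main idea. Sec. III states the algorithm and the theorems, and discusses related work. Sec. IV treats the distributed case, and Sec. V concludes. The proofs are in the Appendix.

## II. Technical preliminaries and main idea

**Assumption 1.**

A1) $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_I\subset\mathbb R^n$ is compact and convex, and $x=(x_i)_{i=1}^I$ is partitioned accordingly. The centralized case is $I=1$.

A2) $h:\mathbb R^n\to\mathbb R^m$ is $C^\infty$, with $1\le m<n$, and $\nabla U$ is Lipschitz on $\mathcal K$ with constant $L_U>0$.

A3) The Jacobian $Dh$ has rank $m$ on $M\triangleq\{x\in\operatorname{int}\mathcal K:h(x)=0\}$.

Let $L>0$ be a Lipschitz constant of all the $\nabla h_j$ on the set of points within distance $\operatorname{diam}\mathcal K$ of $\mathcal K$. We write

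$$
r(y;z)\triangleq h(y+z)-h(y)-Dh(y)z,\qquad \chi(y)\triangleq\min_{\lambda}\|\nabla U(y)+Dh(y)^T\lambda\|.
$$

The goal is a point of $\mathcal X_\delta$ with $\chi\le\varepsilon$.

At an iterate $y$, NOVA replaces the $2m$ constraints by

$$
\pm\big(h_j(y)+\nabla h_j(y)^Tz\big)+\psi_j^\pm(z)\le\delta,\qquad y+z\in\mathcal K. \tag{1}
$$

We call the $\psi_j^\pm$ *admissible* if they are convex, $C^1$ and block separable, vanish with their gradients at $0$, and satisfy $\psi_j^\pm\ge\pm r_j(y;\cdot)$ on $\mathcal K-y$. These are the requirements of [1, Assumption 3 and D3] at a single base point. NOVA minimizes a strongly convex model of $U$ subject to (1), and steps toward the minimizer with a step-size in $(0,1]$.

**Definition 1 (Move).** For $y\in\mathcal X_\delta$, we call $y\to y+d$ a *move* if $z=d$ satisfies (1) for some admissible functions. The least number of moves leading from $a$ to $b$ is denoted by $N_\delta(a,b)$.

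The set (1) is convex, contains $z=0$, and keeps $y+z$ in $\mathcal X_\delta$. Hence a shortened move is a move, and every NOVA iteration is a move, whatever the model of $U$ and the step-size. Admissible functions are nonnegative, so (1) gives, for every move,

$$
\psi_j^+(d)+\psi_j^-(d)\le2\delta,\qquad\|Dh(y)d\|_\infty\le2\delta. \tag{2}
$$

The main idea is visible in the product $tw$. It vanishes on the $t$-axis, but the majorant $(t^2+w^2)/2$ confines a move to $|t|=O(\delta^{1/2})$. Young's inequality also gives

$$
|tw|\le|t|^p+|w|^{p'},\qquad p'\triangleq p/(p-1).
$$

This majorant allows $|t|$ of order $\delta^{1/p}$. It is steep in $w$, but a correction of size $O(\delta)$ in $w$ remains affordable. The device works along any line that stays close enough to $M$.

### A. Contact conditions

Let $P_l(x;v)\in\mathbb R^m$ be the coefficient of $t^l$ in the Taylor expansion of $h(x+tv)$. For $\theta\in\mathbb R^I$, put $\theta\circ v\triangleq(\theta_iv_i)_{i=1}^I$ and $E(v)\triangleq\{\theta\circ v:\theta\in\mathbb R^I\}$. Define the cones

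$$
Z_k(x)\triangleq\{v:\ Dh(x)v=0,\ \ P_l(x;\cdot)=0\text{ on }E(v)\text{ for }2\le l\le k\}.
$$

Thus $Z_1(x)$ is the tangent space. For $I=1$, the cone $Z_k(x)$ consists of the directions with $h(x+tv)=h(x)+O(t^{k+1})$.

A compact set $V\subset\operatorname{int}\mathcal K$ on which $Dh$ has rank $m$ is *$k$-spanned* if there is $\alpha>0$ with the following property. For all $y\in V$ and $\xi\in Z_1(y)$, some unit vector $v\in Z_k(y)$ satisfies $\xi^Tv\ge\alpha\|\xi\|$.

**Assumption 2.** We have $x^0\in M$, and $\{x\in\mathcal K:h(x)=0,\ U(x)\le U(x^0)\}$ has a $k$-spanned neighborhood $V$.

For $k=1$ this only says that the set avoids the boundary of $\mathcal K$.

**Definition 2 (Order).** Let $I=1$. A vector $v\in Z_k(x)$ is *regular* if the derivative of $(P_1,\dots,P_k)(x;\cdot)$ at $v$ maps onto $\mathbb R^{km}$. A point $x\in M$ has *order $k$* if $Z_{k+1}(x)=\{0\}$, every nonzero vector of $Z_k(x)$ is regular, and $Z_k(x)$ spans $Z_1(x)$.

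By the implicit function theorem, a basis of $Z_1(x)$ made of regular vectors of $Z_k(x)$ persists at nearby points. Whenever such a basis exists, $x$ therefore has a $k$-spanned neighborhood. Using also the compactness of the unit sphere, we see that having order $k$ is an open condition on the derivatives of $h$ up to order $k+1$.

On a connected component $M'$ of the points of order $k$, put

$$
S(x)\triangleq\{v\in Z_k(x):\|P_{k+1}(x;v)\|_\infty\le1\}.
$$

This set is compact, symmetric and star-shaped, and it spans $Z_1(x)$. It depends continuously on $x$: upper semicontinuity follows from $Z_{k+1}(x)=\{0\}$, and lower semicontinuity from regularity. Its convex hull is thus the unit ball of a norm $F(x,\cdot)$ on $Z_1(x)$, with $F$ continuous. The Finsler distance $\rho(a,b)$ is the infimum of $\int F(x(t),\dot x(t))\,dt$ over curves from $a$ to $b$ in $M'$.

## III. Algorithmic framework

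Let Assumption 2 hold, and fix $p\in[2,k+1]$. By Taylor's theorem there is $A\ge0$, independent of $p$, such that

$$
|r_j(y;z)|\le A\|z\|^p\quad\text{for } y\in V,\ v\in Z_k(y),\ z\in E(v),\ \|z\|\le\operatorname{diam}\mathcal K. \tag{3}
$$

If $h$ is polynomial of degree at most $k$, then (3) holds with $A=0$ for every $p\ge2$.

With $Dh^\dagger$ denoting the pseudoinverse, set

$$
C_0\triangleq\sqrt m\,\max_{V}\|Dh^\dagger\|,\qquad K_2\triangleq4\sqrt I\,C_0,\qquad K_1\triangleq\max\Big\{\sqrt I(1+A+LK_2),\ \frac1{\operatorname{dist}(V,\partial\mathcal K)}\Big\}.
$$

Given $v$, let $z'$ be the orthogonal projection of $z$ onto $E(v)$, and let $z''\triangleq z-z'$. This projection acts block by block. Define

$$
\psi_v(z)\triangleq\sum_{i=1}^I\Big(\|K_1z_i'\|^p+\|z_i''/K_2\|^{p'}+\tfrac L2\|z_i''\|^2\Big). \tag{4}
$$

> **Algorithm 1: NOVA along contact directions for $\mathcal P_\delta$**
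>
> **Data:** $x^0$, $\varepsilon$, $\delta$, $p$; set $\nu=0$.
>
> (S.1) If $\chi(x^\nu)\le\varepsilon$: STOP.
>
> (S.2) Choose a unit vector $v\in Z_k(x^\nu)$ with $\nabla U(x^\nu)^Tv\le-\alpha\chi(x^\nu)$.
>
> (S.3) Let $z^\nu$ minimize $\nabla U(x^\nu)^Tz+\frac{L_U}2\|z\|^2$ subject to (1), with $y=x^\nu$ and all $\psi_j^\pm=\psi_v$.
>
> (S.4) Set $x^{\nu+1}=x^\nu+z^\nu$ and $\nu\leftarrow\nu+1$, and return to (S.1).

**Theorem 3 (Upper bound).** *Under Assumptions 1 and 2 there are $C,\delta_0>0$ such that the following hold for all $\varepsilon\in(0,1]$ and $0<\delta\le\delta_0\varepsilon^2$.*

*(a) For every $p\in[2,k+1]$, Algorithm 1 keeps its iterates in $\mathcal X_\delta$ and stops within $C(\varepsilon^{-2}+\varepsilon^{-1}\delta^{-1/p})$ iterations.*

*(b) If $h$ is polynomial of degree at most $k$, then with $A=0$ and $p=\ln(1/\delta)$ it keeps its iterates in $\mathcal X_\delta$ and stops within $C\varepsilon^{-2}$ iterations.*

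**Theorem 4 (Lower bounds).** *Let Assumption 1 hold and $a\in M$. In each case below there are a neighborhood $W$ of $a$ and a constant $C$ such that the stated bound holds for all small $\delta$ and all moves $y\to y+d$ with $y\in W$.*

*(a) If $Z_{k+1}(a)=\{0\}$, then $\|d\|\le C\delta^{1/(k+1)}$. For $I=1$, this bound holds for every segment $[y,y+d]\subset\mathcal X_\delta$ with $y\in W$.*

*(b) Suppose that no nonzero $v\in Z_1(a)$ satisfies $\nabla^2h_j(a)v=0$ for all $j$. Fix $\Lambda>0$ and $\beta\in(0,1]$, and allow only majorants with $\psi_j^\pm(z)\le\Lambda\|z\|^{1+\beta}$. Then $\|d\|\le C\delta^{\beta/(1+\beta)}$.*

*Consequently, for fixed $\varepsilon<\chi(a)$, every NOVA run from $a$ needs $\Omega(\delta^{-1/(k+1)})$ iterations in case (a), and $\Omega(\delta^{-\beta/(1+\beta)})$ in case (b), to reach $\chi\le\varepsilon$.*

**Theorem 5 (Exact asymptotics).** *Let Assumption 1 hold with $I=1$. Let $M'$ be a component of the points of order $k$, and put*

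$$
\tau\triangleq(2^{2k-1}\delta)^{1/(k+1)}.
$$

*(a) Let $a\ne b$ be points of $M'$ such that the closed $\rho$-ball of center $a$ and radius $2\rho(a,b)$ is compact, as it is when $b$ is near $a$. Then*

$$
\lim_{\delta\to0}\ \tau\,N_\delta(a,b)=\rho(a,b).
$$

*(b) Let $y_\delta\in\mathcal X_\delta$ tend to $x\in M'$. The supremum, over all admissible majorants, of the decrease of $U$ in one NOVA iteration from $y_\delta$ is*

$$
\tau\max_{v\in S(x)}\big(-\nabla U(x)^Tv\big)+o(\tau).
$$

*It is achieved, up to $o(\tau)$, with the model in (S.3) and unit step-size.*

### A. Discussions on Algorithm 1

*1) On the value of $k$.* The next theorem shows which exponents to expect.

**Theorem 6.** *Let Assumption 1 hold with $I=1$, let $x\in M$, and put $k_*\triangleq\lfloor(n-1)/m\rfloor$.*

*(a) Let $m=1$. If $\nabla^2h(x)$ is definite on $Z_1(x)$, then $x$ has order $1$. If it is indefinite there, then $x$ has a $2$-spanned neighborhood.*

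*(b) If $\sum_j\lambda_j\nabla^2h_j(x)$ has at least $m+1$ negative eigenvalues on $Z_1(x)$ for every $\lambda\neq0$, then $x$ has a $2$-spanned neighborhood.*

*(c) For a nonempty open set of Taylor coefficients $(P_1,\dots,P_{k_*+1})$ at $x$, the point $x$ has order $k_*$. For almost all coefficients, $Z_{k_*+1}(x)=\{0\}$.*

*(d) If $h$ is analytic and $M$ contains no line segment, then $Z_{n-m+1}=\{0\}$ on a dense open subset of $M$.*

For a single constraint, (c) says that the optimal exponent is $1/n$ on an open set of problems. By (d), an analytic hypersurface without segments allows nothing better at its general points. For quadratic constraints that are indefinite in the sense of (a) or (b) throughout the set in Assumption 2, Theorem 3(b) removes $\delta$ from the count.

*Example #1: Sphere.* For $h(x)=\|x\|^2-1$, the order is $1$ and $\rho$ is the geodesic distance. Thus $N_\delta(a,b)\sim\rho(a,b)/\sqrt{2\delta}$.

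*Example #2: Saddle.* For $h(x)=x_3-x_1x_2-x_1^3-x_2^3$ and $I=1$, the cone $Z_2(0)$ is the union of the first two axes, and the origin has order $2$. Here $F(0,v)=|v_1|+|v_2|$. For $b\in M$ near the origin, $N_\delta(0,b)\sim\rho(0,b)/(2\delta^{1/3})$, while the usual majorants need $\Omega(\delta^{-1/2})$ moves.

*2) On the choice of the direction.* For $I=m=1$ and $k=2$, step (S.2) has a closed form. Let $q$ be the Hessian form of $h$ restricted to $Z_1(y)$, with extreme eigenvalues $\lambda_-<0<\lambda_+$. Given a unit vector $\xi\in Z_1(y)$, pick $\lambda\in\{\lambda_-,\lambda_+\}$ with $\lambda q(\xi)\le0$, and a unit eigenvector $e$ for it. The equation $q(\xi+se)=0$ reads

$$
s^2+2s\,\xi^Te+q(\xi)/\lambda=0 .
$$

It has a root with $s\,\xi^Te\ge0$. For this root, $u=\xi+se$ lies in $Z_2(y)$, with $\xi^Tu\ge1$ and $\|u\|^2=1-q(\xi)/\lambda$. Hence $v=u/\|u\|$ satisfies

$$
\xi^Tv\ge\Big(1+\frac{\|q\|}{\min\{\lambda_+,-\lambda_-\}}\Big)^{-1/2}. \tag{5}
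$$

In (S.2) one takes for $\xi$ the normalized projection of $-\nabla U(y)$ onto $Z_1(y)$. For larger $m$ or $k$, finding $v$ requires solving a polynomial system, and we make no claim about that cost.

*3) On the smoothness of the majorants.* The function (4) is $O(\|z\|^{p'})$. Suppose that Assumption 2 holds, that both hypotheses of Theorem 4 hold at $x^0$, and that $\chi(x^0)>\varepsilon$. Then the best exponent of $1/\delta$, over majorants that are $O(\|z\|^{1+\beta})$ uniformly in $\delta$, is exactly

$$
\max\Big\{\frac{\beta}{1+\beta},\ \frac1{k+1}\Big\}.
$$

It is attained with $p=\min\{1+1/\beta,\ k+1\}$. So the gain requires majorants that are less smooth than the constraints themselves.

**Remark 7.** The framework of [1] also asks for continuity in the base point. This is no restriction on a finite run with distinct iterates. The functions $\psi^\nu$ that we use at $x^\nu$ majorize $\pm r_j(x^\nu;\cdot)$ on the whole ball $\|z\|\le\operatorname{diam}\mathcal K$. Hence, for a large $C$, the function $\psi^\nu(z)+C\|y-x^\nu\|\|z\|^2$ is admissible at every $y$. A partition of unity in $y$ joins these into a single family that satisfies [1, Assumption 3] and produces the same run.

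### B. Related works

*On the majorants.* Adapting a majorant of a bilinear term to the current iterate goes back at least to [3]. Moving along lines contained in a bilinear constraint is the idea of alternating convex search [10], which Theorem 3(b) extends. The design problem in [9] concerns quadratic majorants of a given matrix.

*On counting steps geometrically.* Nesterov and Todd [11] measure short-step interior-point methods by a Riemannian distance. Allamigeon et al. [12] measure path following by a number of line segments. Theorem 5 is in this spirit, and its case $k=1$ resembles the asymptotics of polygonal approximation of convex curves [13]. We are not aware of a counterpart of the cases $k\ge2$.

*On contact of lines.* Theorem 6(b) rests on a lemma of Agrachev [14]. Theorem 6(d) is the Monge–Cayley–Salmon theorem in Landsberg's higher-dimensional form [15], and we include a proof only for completeness.

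## IV. Distributed implementation

The functions (4) are block separable and Lipschitz on bounded sets. By Lemma 8 below, the subproblem in (S.3) has a strictly feasible point. It can therefore be solved by the dual decomposition of [1, Sec. IV-A], with $2m$ shared constraints. The choice of $v$ may require coordination.

Theorems 3 and 4 hold for every $I$. Separability enters through the cones $Z_k$, where contact along a line is replaced by a condition on the whole subspace $E(v)$.

*Example #3: Bilinear equalities.* Consider scalar blocks and constraints $w_{il}=x_ix_l$ for a set of pairs $i\ne l$ involving every $x_i$. The tangent vector that changes one $x_i$, together with the $w$'s that depend on it, lies in $Z_2$. These vectors form a basis of the tangent space, so Algorithm 1 needs a number of iterations independent of $\delta$. By Theorem 4(b), the majorants proposed for products in [1, Example #4] need $\Omega(\delta^{-1/2})$.

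*Example #4: The cost of separability.* For $h(x)=x_3-x_1^2+x_2^2$, the centralized algorithm needs a number of iterations independent of $\delta$. With scalar blocks, $Z_2(x)=\{0\}$, so all separable majorants need $\Omega(\delta^{-1/2})$.

It is suggested in [1] that slack variables can help to decouple constraints. Our results delimit that help.

- *They can recover the centralized exponent.* Give an additional agent a copy $\bar x$ of $x$, and impose $h(\bar x)=0$ and $x-\bar x=0$. The new cone $Z_k$ consists of the pairs $(v,v)$ with $v$ in the centralized cone.
- *They cannot improve on it.* Consider any formulation whose feasible set projects linearly into $\mathcal X_\delta$, with any convex inner approximations. Consecutive iterates project to the ends of a segment in $\mathcal X_\delta$, and Theorem 4(a) with $I=1$ applies.

## V. Conclusions

The cost of a relaxed equality constraint for NOVA is governed by the contact of lines with the constraint manifold. The barrier $\delta^{-1/2}$ is unavoidable for a definitely curved constraint. For an indefinite one it is caused by the smoothness of the usual majorants, and the majorants (4) remove it.

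Our bounds count outer iterations, and they match in $\delta$ for fixed $\varepsilon$. We have not determined the optimal exponent when the directions of highest contact fail to span the tangent space, nor the exact constant for $I>1$.

## Appendix

### A. Intermediate results

Lemma 8 provides the moves used by Algorithm 1. Lemma 9 characterizes centralized moves, and Lemma 10 identifies their limit as $\delta\to0$. The proof of Lemma 10 uses Theorem 4(a), which is proved independently in Appendix C.

**Lemma 8.** *Let $V$ be $k$-spanned and let (3) hold for some $p\geq2$. There is $\delta_1>0$, independent of $p$, with the following property. Let $\delta\le\delta_1$ and $y\in V\cap\mathcal X_\delta$, let $v\in Z_k(y)$ be a unit vector, and put $w\triangleq-Dh(y)^\dagger h(y)$. Then $\psi_v$ is admissible, $\|w\|\le C_0\delta$, and $z=tv+w$ satisfies (1) strictly, with $\psi_j^\pm=\psi_v$, whenever*

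$$
|t|\le t_\delta\triangleq\delta^{1/p}/(4K_1).
$$

*Proof.* Since $p,p'>1$, the function $\psi_v$ is convex and $C^1$, and it vanishes with its gradient at $0$. Expand $h_j$ at $y+z'$, and use (3) and Young's inequality:

$$
\begin{aligned}
|r_j(y;z)|&\le|r_j(y;z')|+L\|z'\|\|z''\|+\tfrac L2\|z''\|^2\\
&\le\big((1+A+LK_2)\|z'\|\big)^p+\|z''/K_2\|^{p'}+\tfrac L2\|z''\|^2 .
\end{aligned}
$$

We have $\|z'\|\le\sqrt I\max_i\|z_i'\|$. Since $p'\le2$, we also have $\|z''\|^{p'}\le\sum_i\|z_i''\|^{p'}$. The last line is thus at most $\psi_v(z)$, which proves admissibility.

The bound on $w$ follows from $\|h(y)\|\le\sqrt m\,\delta$. Now take $z=tv+w$, so that $h(y)+Dh(y)z=0$. For small $\delta$,

$$
C_0\delta\le\delta^{1/2}/(4K_1)\le t_\delta .
$$

Hence $K_1\|z\|\le\delta^{1/p}/2$, and in particular $y+z\in\operatorname{int}\mathcal K$. Also $\|z''\|\le\|w\|$, because $v\in E(v)$. The three sums in (4) are then bounded by

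$$
(K_1\|z\|)^p\le\delta/4,\qquad\sqrt I\,\|w\|/K_2\le\delta/4,\qquad\tfrac L2C_0^2\delta^2\le\delta/4,
$$

the last for small $\delta$. So $\psi_v(z)<\delta$. ∎

**Lemma 9.** *Let $I=1$, $y\in\mathcal X_\delta\cap\operatorname{int}\mathcal K$ and $y+d\in\mathcal K$. For $t\in(0,1]$ put*

$$
s(t)\triangleq h(y)+\frac{h(y+td)-h(y)}t .
$$

*If $y\to y+d$ is a move, then $\sup_t\|s(t)\|_\infty\le\delta$. If $\sup_t\|s(t)\|_\infty<\delta$, then it is a move.*

*Proof.* Fix $j$ and a sign. Write $f\triangleq\pm r_j(y;\cdot)$ and $c\triangleq\pm(h_j(y)+\nabla h_j(y)^Td)$, so that $\pm s_j(t)=c+f(td)/t$. For a move, convexity gives

$$
f(td)/t\le\psi_j^\pm(td)/t\le\psi_j^\pm(d)\le\delta-c,
$$

which is the first claim.

For the second, we may assume $d\neq0$. Let $\sigma_0\triangleq\sup_tf(td)/t\ge0$, and choose $\sigma>\sigma_0$ with $c+\sigma\le\delta$. Consider the Huber function

$$
H_\eta(z)\triangleq\min_u\Big\{\frac{\sigma\|u\|}{\|d\|}+\frac{\|z-u\|^2}{2\eta}\Big\}.
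$$

It is convex and $C^1$, and it increases uniformly to $\sigma\|z\|/\|d\|$ as $\eta\downarrow0$.

We work in the ball $\|z\|\le\operatorname{diam}\mathcal K$. On an open ball $B_0$ around the origin, $H_{1/L}(z)=\frac L2\|z\|^2\ge f(z)$. Hence $H_\eta\ge f$ on $B_0$ for all $\eta\le1/L$. On the compact set $[0,d]\setminus B_0$ we have $\sigma t-f(td)\ge(\sigma-\sigma_0)t$, which is bounded away from zero. So $H_\eta>f$ there for small $\eta$.

For such $\eta$, the compact set $\{z\notin B_0:H_\eta(z)\le f(z)\}$ is disjoint from $[0,d]$. Therefore

$$
\psi_j^\pm(z)\triangleq H_\eta(z)+\Gamma\operatorname{dist}(z,[0,d])^2
$$

is admissible for large $\Gamma$. It satisfies $c+\psi_j^\pm(d)\le c+\sigma\le\delta$. ∎

**Lemma 10.** *Let $I=1$ and let $x$ have order $k$. Consider sequences $\delta\to0$ and $y\to x$ with $y\in\mathcal X_\delta$, and let $\tau$ be as in Theorem 5.*

*(i) If the $y\to y+d$ are moves, then $d/\tau$ is bounded and its limit points lie in $S(x)$.*

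*(ii) If $0<\lambda<1$ and $v\in\lambda S(x)$, there are, for small $\delta$, moves $y\to y+d$ with $d/\tau\to v$.*

*Proof.* Whenever $u\triangleq d/\tau$ is bounded, Taylor's theorem gives, uniformly in $t$,

$$
\frac{s(t)}\delta=\frac{h(y)}\delta+\sum_{l=1}^{k}\frac{\tau^l}{\delta}P_l(y;u)\,t^{l-1}+2^{2k-1}P_{k+1}(y;u)\,t^k+O(\tau). \tag{6}
$$

We use Chebyshev's theorem: a polynomial of degree $k$ bounded by $1$ on $[0,1]$ has leading coefficient at most $2^{2k-1}$ in modulus. The value $2^{2k-1}$ is attained by

$$
T_k(2t-1)=\sum_{l=1}^{k+1}c_lt^{l-1}.
$$

(i) By Theorem 4(a), $u$ is bounded. By Lemma 9, each component of the polynomial in (6) is bounded by $1+o(1)$ on $[0,1]$. Its coefficients are therefore bounded, so $P_l(y;u)=O(\delta/\tau^l)\to0$ for $l\le k$. Chebyshev's theorem gives $\|P_{k+1}(y;u)\|_\infty\le1+o(1)$.

(ii) We may assume $v\ne0$. Put $\zeta\triangleq P_{k+1}(x;v)$, so that $\|\zeta\|_\infty<1$. Consider the system

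$$
P_1(y;u)=\frac{\delta c_1\zeta-h(y)}\tau,\qquad P_l(y;u)=\frac{\delta c_l\zeta}{\tau^l}\quad(2\le l\le k).
$$

Its right-hand sides tend to zero and $v$ is regular. By the implicit function theorem it has solutions $u\to v$. For these, (6) reads $s(t)/\delta=\zeta\,T_k(2t-1)+o(1)$. Lemma 9 shows that $d=\tau u$ is a move. ∎

### B. Proof of Theorem 3

By compactness, $\{x\in\mathcal X_\delta:U(x)\le U(x^0)\}\subset V$ for small $\delta$. Suppose that $y=x^\nu$ lies in this set and that $\chi(y)>\varepsilon$. Step (S.2) is possible because $V$ is $k$-spanned and $\chi(y)$ is the norm of the projection of $\nabla U(y)$ onto $Z_1(y)$. By Lemma 8, $x^{\nu+1}\in\mathcal X_\delta$.

Put $t\triangleq\min\{\alpha\varepsilon/L_U,\ t_\delta\}$. The point $tv+w$ of Lemma 8 is feasible in (S.3), and $w\perp v$. The descent lemma and the optimality of $z^\nu$ give

$$
U(x^{\nu+1})-U(y)\le-t\alpha\varepsilon+\tfrac{L_U}2t^2+\nabla U(y)^Tw+\tfrac{L_U}2\|w\|^2\le-\tfrac12t\alpha\varepsilon+C_1\delta,
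$$

with $C_1$ independent of $\varepsilon$, $\delta$ and $p$.

Since $t_\delta\ge\sqrt\delta/(4K_1)$, the condition $\delta\le\delta_0\varepsilon^2$ with $\delta_0$ small ensures $C_1\delta\le t\alpha\varepsilon/4$. Each iteration thus lowers $U$ by at least $t\alpha\varepsilon/4$, and the argument can be repeated. The number of iterations is at most

$$
\frac{4\big(U(x^0)-\min_{\mathcal K}U\big)}{\alpha\varepsilon}\Big(\frac{L_U}{\alpha\varepsilon}+4K_1\delta^{-1/p}\Big).
$$

This proves (a). For (b), note that $p\ge2$ for small $\delta$, and that $\delta^{-1/p}$ equals Euler's number. ∎

### C. Proof of Theorem 4

Write $d=\ell v$ with $\|v\|=1$. A shortened move is a move, and our bounds tend to zero with $\delta$. It therefore suffices to prove them when $\ell\le\ell_0$, for a small constant $\ell_0\le1$ of our choice.

**Proof of statement (a).** Each block term of $\psi_j^\pm$ is convex and minimal at $0$. Hence $\psi_j^\pm(\theta\circ d)\le\psi_j^\pm(d)$ for $\theta\in[0,1]^I$. By (2), $\|r(y;\theta\circ d)\|_\infty\le2\delta$ for all such $\theta$.

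It follows that the polynomial $\sum_{l=2}^{k+1}t^lP_l(y;\theta\circ d)$ is $O(\delta+\ell^{k+2})$ on $t\in[0,1]$, and so are its coefficients. Together with (2), this yields

$$
\ell^{k+1}\omega(y,v)\le C_1(\delta+\ell^{k+2}), \tag{7}
$$

where

$$
\omega(y,v)\triangleq\|Dh(y)v\|+\sum_{l=2}^{k+1}\max_{\theta\in[0,1]^I}\|P_l(y;\theta\circ v)\|.
$$

For $I=1$ and a segment in $\mathcal X_\delta$, inequality (7) follows in the same way from $\|h(y+td)-h(y)\|_\infty\le2\delta$, with the polynomial starting at $l=1$.

A polynomial in $\theta$ that vanishes on the cube vanishes identically. So $Z_{k+1}(a)=\{0\}$ implies $\omega(a,v)>0$ for all unit vectors $v$. By compactness, $\omega\ge\omega_0>0$ for $y$ near $a$. Taking $\ell_0\le\omega_0/(2C_1)$ in (7) gives $\ell^{k+1}\le2C_1\delta/\omega_0$.

**Proof of statement (b).** By compactness there is $\sigma>0$ with the following property. For $y$ near $a$ and every unit vector $v$, either $\|Dh(y)v\|\ge\sigma$, or $\|\nabla^2h_j(y)v\|\ge\sigma$ for some $j$. In the first case, (2) gives $\ell=O(\delta)$.

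In the second case, let $e$ be the unit vector along $\nabla^2h_j(y)v$, and put $s\triangleq\delta^{1/(1+\beta)}$. For small $\ell_0$,

$$
\begin{aligned}
r_j(y;d/2+se)-r_j(y;d/2)&\ge s\,e^T\big(\nabla h_j(y+d/2)-\nabla h_j(y)\big)-\tfrac L2s^2\\
&\ge\tfrac14\sigma s\ell-\tfrac L2s^2 .
\end{aligned}
$$

The convex function $\psi\triangleq\psi_j^++\psi_j^-$ majorizes $|r_j(y;\cdot)|$. So the left-hand side is at most

$$
\psi(d/2+se)+\psi(d/2)\le\psi(d)+\tfrac12\psi(2se)\le2\delta+\Lambda(2s)^{1+\beta}.
$$

Since $s^2\le s^{1+\beta}=\delta$, we obtain $\ell=O(\delta/s)=O(\delta^{\beta/(1+\beta)})$.

Finally, if $\chi(a)>\varepsilon$, then $\chi>\varepsilon$ on a fixed ball around $a$ contained in $W$. Every run must leave that ball, which gives the iteration bounds. ∎

### D. Proof of Theorem 5

We use a standard consequence of the continuity of $F$. The distance $\rho$ is locally comparable to the Euclidean distance, and for $x_1,x_2\to x$ in $M'$,

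$$
\frac{x_2-x_1}\tau\to v\quad\Longrightarrow\quad\frac{\rho(x_1,x_2)}\tau\to F(x,v). \tag{8}
$$

Let $\mathcal B$ be the compact ball in the statement. By A3, it has a compact neighborhood $W$ in $\mathbb R^n$ on which the nearest-point projection $\pi$ onto $M$ is defined, takes values in $M'$, and satisfies $\|y-\pi y\|\le C\|h(y)\|$. In particular $\|y-\pi y\|=o(\tau)$ on $W\cap\mathcal X_\delta$.

**Proof of statement (a), lower bound.** Fix $\lambda>1$. For small $\delta$, every move $y\to y'$ with $y\in W$ and $\pi y\in\mathcal B$ satisfies $y'\in W$ and $\rho(\pi y,\pi y')\le\lambda\tau$. Otherwise, a convergent sequence of counterexamples would contradict Lemma 10(i) and (8).

By induction, after $\nu<\rho(a,b)/(\lambda\tau)$ moves from $a$, the projection of the current point lies within $\rho$-distance $\nu\lambda\tau$ of $a$. That point is therefore not $b$. Hence $\liminf\tau N_\delta(a,b)\ge\rho(a,b)/\lambda$, and we let $\lambda\to1$.

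**Proof of statement (a), upper bound.** Fix $\lambda\in(0,1)$ and a positive integer $R$.

*Claim.* For small $\delta$, let $y\in W\cap\mathcal X_\delta$ satisfy $R\tau\le\rho(\pi y,b)\le\rho(a,b)$. Then at most $R+n+1$ moves lead from $y$ to a point $y'\in W$ with

$$
\rho(\pi y',b)\le\rho(\pi y,b)-\lambda^2R\tau .
$$

Suppose that the claim fails along a sequence. Since $\pi y\in\mathcal B$, we may assume $y\to x\in\mathcal B$. On a nearly shortest curve from $\pi y$ to $b$, choose $x'$ with

$$
\rho(\pi y,x')\le\lambda R\tau,\qquad\rho(x',b)\le\rho(\pi y,b)-\lambda R\tau+\tau^2 .
$$

Along a subsequence, $(x'-\pi y)/\tau\to v$, and $F(x,v)\le\lambda R$ by (8). By Carathéodory's theorem, $v=\sum_{i=0}^n\mu_iR\,v^i$, with $v^i\in\lambda S(x)$ and convex weights $\mu_i$.

Split the $i$-th term into $\lceil\mu_iR\rceil$ equal parts. Since $S(x)$ is star-shaped, this writes $v$ as a sum of at most $R+n+1$ elements of $\lambda S(x)$. Apply Lemma 10(ii) to these elements in turn; the base points still converge to $x$. We reach $y'=x'+o(\tau)$. As $\lambda>\lambda^2$, this point has the required property, a contradiction. The claim follows.

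Starting from $a$, at most $\rho(a,b)/(\lambda^2R\tau)+1$ applications of the claim give a point $y$ with $\|b-y\|\le C_2\tau$. Here $C_2$ depends on $R$ but not on $\delta$. We show that $O(\ln(1/\delta))$ further moves reach $b$.

Apply Lemma 8, with $p=k+1$, to a $k$-spanned neighborhood of $b$. Then $t_\delta$ is a constant multiple of $\tau$. Fix $\kappa\in(0,\alpha/2]$ with $\kappa C_2\tau\le t_\delta$, and put $e\triangleq b-y$. Since $Dh(y)e=-h(y)+O(\|e\|^2)$, the component of $e$ normal to $Z_1(y)$ is $O(\delta+\|e\|^2)$.

Suppose that $\|e\|\ge C_3\delta$, where $C_3\ge4C_0/\kappa^2$ is a large constant. Then the tangential component of $e$ has norm at least $\|e\|/2$. So some unit vector $v\in Z_k(y)$ has $e^Tv\ge\alpha\|e\|/2$. The move $z=\kappa\|e\|v+w$ gives

$$
\|e-z\|\le\sqrt{1-\kappa^2}\,\|e\|+C_0\delta\le(1-\kappa^2/4)\|e\| .
$$

After $O(\ln(1/\delta))$ such moves we have $\|e\|<C_3\delta$. For $d=e$, the function in Lemma 9 is then $s(t)=h(b)+O(\|e\|^2)=O(\delta^2)$. So $y\to b$ is a move.

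Since $\tau\ln(1/\delta)\to0$, we conclude that

$$
\limsup_{\delta\to0}\tau N_\delta(a,b)\le\frac{R+n+1}{\lambda^2R}\,\rho(a,b).
$$

Let $R\to\infty$ and $\lambda\to1$.

**Proof of statement (b).** For $d=O(\tau)$, both $U(y_\delta+d)-U(y_\delta)$ and the model in (S.3) equal $\nabla U(x)^Td+o(\tau)$. Lemma 10(i) then gives the upper estimate.

Conversely, let $v$ attain the maximum and let $\lambda\in(0,1)$. By Lemma 10(ii), some admissible majorants make $d=\lambda\tau v+o(\tau)$ feasible in (1). The minimizer of the model has a model value no larger than that of $d$. By the descent lemma, it lowers $U$ by at least $-\lambda\tau\nabla U(x)^Tv-o(\tau)$. Let $\lambda\to1$. ∎

### E. Proof of Theorem 6

**Proof of statement (a).** Definiteness gives $Z_2(x)=\{0\}$, and the other conditions for order $1$ follow from A3. Indefiniteness persists near $x$, with $\lambda_\pm$ bounded away from zero, so (5) applies uniformly.

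**Proof of statement (b).** Let $q$ be the restriction of $P_2(x;\cdot)$ to $Z_1(x)$. We use the following result [14, Ch. 20]. If $q$ is a quadratic map into $\mathbb R^m$, and $\lambda^Tq$ has at least $m$ negative eigenvalues for every $\lambda\ne0$, then $q$ has a zero $v$ at which $Dq(v)$ is onto.

Near such a $v$, the zeros of $q$ form a manifold $Y$ of regular vectors of $Z_2(x)$, with tangent space $\ker Dq(v)$ at $v$. It suffices to show that $Y$ spans $Z_1(x)$.

Suppose that a nonzero linear functional on $Z_1(x)$ vanishes on $Y$. It then vanishes on $\ker Dq(v)$, so it equals $\lambda^TDq(v)$ for some $\lambda\neq0$. For every smooth curve in $Y$ through $v$, we have at that point

$$
\lambda^TDq(v)\ddot v=0,\qquad Dq(v)\ddot v+2q(\dot v)=0 .
$$

Hence $\lambda^Tq$ vanishes on $\ker Dq(v)$, a subspace of codimension $m$. It therefore has at most $m$ negative eigenvalues, a contradiction.

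**Proof of statement (c).** Write $k=k_*$. For each $l$, the evaluation map sending the coefficients and a unit vector $v$ to $(P_1,\dots,P_l)(v)$ is a submersion. By parametric transversality, for almost all coefficients, $0$ is a regular value of its restriction to the unit sphere, for both $l=k$ and $l=k+1$.

For $l=k$, this says that all nonzero vectors of $Z_k$ are regular. For $l=k+1$, it says that $Z_{k+1}=\{0\}$, because $(k+1)m>n-1$.

It remains to find coefficients for which regular vectors of $Z_k$ span $Z_1$. This property is open, so a generic small perturbation then has order $k$, and having order $k$ is open as well.

Let $P_1$ be the projection onto the last $m$ coordinates. Consider the linear space of tuples $(P_2,\dots,P_k)$ that vanish at the first $n-m$ coordinate vectors $e_i$. Fix $i$. The derivative of the tuple at $e_i$, restricted to $Z_1$, has $(k-1)m$ rows. Its $n-m-1$ columns with index $j\ne i$ consist of the coefficients of the monomials $v_i^{l-1}v_j$, which can be chosen freely.

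Since $(k-1)m\le n-m-1$, this derivative is onto outside a proper algebraic subset of tuples. Any tuple outside these $n-m$ subsets makes every $e_i$ regular.

**Proof of statement (d).** Put $k\triangleq n-m+1$. The set where $Z_k=\{0\}$ is open in $M$. If it is not dense, then $Z_k\ne\{0\}$ on an open subset. Subanalytic selection and cell decomposition [16] give a smooth unit field $v(x)\in Z_k(x)$ on a smaller open subset.

Let $\Phi(x,t)\triangleq x+tv(x)$. Then $h\circ\Phi=O(t^{k+1})$, so $Dh(\Phi)D\Phi=O(t^k)$. In local coordinates on $M$, the $k$ columns of $D\Phi$ thus lie within $O(t^k)$ of the $(k-1)$-dimensional space $\ker Dh(\Phi)$. Their exterior product is therefore $O(t^k)$. It is also a polynomial in $t$ of degree at most $k-1$, so it vanishes identically.

Consequently $\Phi$ has constant rank $n-m$ near $t=0$. Its local image is a manifold of that dimension containing an open piece of $M$, so it coincides locally with $M$. Hence $M$ contains a segment, a contradiction. ∎
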